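# TIME-AVERAGE CONTROL OF DEGENERATE DIFFUSIONS: STRONG MARKOV OPTIMA FOR SMOOTH CONTROL-AFFINE PROBLEMS WITH A SEMICONCAVE DUAL SOLUTION

Claude

*Autonomous unpublished manuscript*

This paper concerns the linear program for long-run average control of a diffusion whose drift is affine in the control. The data have Lipschitz derivatives, the cost is quadratically coercive and uniformly convex in the control, and the control set is a product of convex polyhedra and smooth convex bodies. The dual program is assumed to have a semiconcave solution, which is verified under a stabilizability or asymptotic flatness condition. It is shown that each optimal measure is the marginal of exactly one stationary solution. This solution is a strong solution of a feedback equation and a strong Markov process. In particular, an optimal ergodic Markov process exists. Neither ellipticity nor controllability is assumed.

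*AMS 2020 subject classifications.* Primary 93E20; secondary 60H10, 60J25.

*Key words and phrases.* Average cost, linear programming, degenerate diffusion, strong solution, strong Markov property.

**1. Introduction.** This paper asks whether a solution of the linear program for time-average control determines the optimal process. Stockbridge (1990a, b), extending Manne (1960), replaced the control of a martingale problem by a minimization over stationary distributions and attached a stationary relaxed solution to each feasible distribution. Bhatt and Borkar (1996) and Kurtz and Stockbridge (1998) showed that the control can be taken to be a function of the current state. That function is only measurable. For a nondegenerate diffusion, measurability suffices to give a unique strong solution [Veretennikov (1981)]. For a degenerate one it does not: the optimal process may be one of many, may require extra randomization and need not be Markov.

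Optimal solutions for degenerate diffusions were studied by Borkar (1995) and Basak, Borkar and Ghosh (1997). Arapostathis, Borkar and Ghosh (2012) obtain an optimal ergodic process and an optimal Markov process for controlled martingale problems. The first open problem of their Epilogue asks for one process with both properties. Beznea, Cîmpean and Röckner (2026) construct strong Markov processes from solutions of forward equations, but under a uniqueness hypothesis, and uniqueness is the point at issue here.

We answer the question for the class of diffusions described in Section 2. Its main restrictions are an affine control in the drift, data with Lipschitz derivatives, a cost uniformly convex in the control and a semiconcave solution of the dual program. Within this class, *every* optimal distribution has exactly one stationary solution, which is strong Markov and is a function of the initial state and the driving noise. The noise and control matrices may have any rank, varying from point to point. The cost need not be convex in the state, and the optimal distribution may be singular. The question for general martingale problems with merely continuous costs is not settled here.

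When there is no noise and the velocity itself is the control, uniqueness follows from the graph theorem of Mather (1991). Stochastic versions of Mather's measures appear in Gomes (2002) and Gomes, Mitake and Tran (2020). We borrow two ideas from deterministic work. Evans and Gomes (2001) estimate second differences of a dual solution along minimizing measures. Mietton and Rizzi (2020) show that, when only some directions are controlled, smooth minimizers can branch, and that normal ones do so exactly when the rank of the linearized endpoint map jumps. Our observation is that along a stationary solution this rank, computed from the infinite past, is both monotone and stationary, so it cannot jump. The rest of the proof replaces the Hamiltonian flow, which is unavailable in the presence of noise, by a maximal inequality and an estimate on two scales.

The model and the main theorem are stated in Section 2. Section 3 identifies the optimal feedback. In Section 4 we show that the dual solution is affine to second order in the directions which the control can reach. Uniqueness and the strong Markov property follow in Section 5. Section 6 verifies the assumption on the dual program for stabilizable systems, treats arbitrary initial states for them, and gives examples which delimit the result.

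**2. Formulation of the model.** The state space is $E=\mathbb T^k\times\mathbb R^{d-k}$, $0\le k\le d$, where $\mathbb T=\mathbb R/\mathbb Z$. For $x\in E$, $|x|$ is the norm of the Euclidean component. Functions on $E$ are regarded as periodic functions on $\mathbb R^d$, and paths are lifted when they are subtracted. Filtrations satisfy the usual conditions. The constant $C$ may change from line to line.

*Dynamics.* The state satisfies

$$dX_t=b(X_t,u_t)\,dt+\sum_{j=1}^{\ell}\sigma_j(X_t)\,dW^j_t,\qquad b(x,u)=b_0(x)+B(x)u,\tag{2.1}$$

where $W$ is a Brownian motion and $u$ takes values in $U\subset\mathbb R^m$. The generator is

$$Af(x,u)=b(x,u)\cdot Df(x)+\tfrac12\sum_j\sigma_j(x)^TD^2f(x)\sigma_j(x),\qquad f\in C_c^\infty(E).$$

We assume:

(i) $U$ is a finite product of nonempty closed convex polyhedra, bounded or not, and compact convex bodies with $C^2$ boundary.

(ii) $b_0$, $B$ and the $\sigma_j$ have bounded Lipschitz first derivatives, and $B$ is bounded.

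Thus $U$ may be $\mathbb R^m$, an orthant, a box, a simplex or a ball.

2.1 DEFINITION. A solution $(X,u,W)$ of (2.1), on any filtered probability space, is *admissible* if $u$ is progressive and $E|X_0|^2+E\int_0^T|u_t|^2dt<\infty$ for all $T$.

As in Stockbridge (1990b), a *relaxed solution* is a progressive $E\times\mathcal P(U)$-valued process $(X,\Lambda)$ for which every $f(X_t)-\int_0^t\int Af(X_s,u)\Lambda_s(du)\,ds$ is a martingale. The *marginal* of a stationary relaxed solution is the measure $E[\delta_{X_0}\otimes\Lambda_0]$.

*Decision criterion.* The running cost $c:E\times\mathbb R^m\to\mathbb R$ satisfies:

(iii) $Dc$ is Lipschitz and, for some $\kappa>0$, the function $c(x,u)-\kappa|u|^2/2$ is convex in $u$ and $c\ge\kappa(1+|x|^2+|u|^2)$ on $E\times U$.

The long-run average cost is $\limsup_{T\to\infty}T^{-1}E\int_0^Tc(X_t,u_t)\,dt$. Let $\Gamma$ be the set of $\mu\in\mathcal P(E\times U)$ with $\int Af\,d\mu=0$ for all $f\in C_c^\infty(E)$. The linear program is

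$$\alpha=\inf_{\mu\in\Gamma}\int c\,d\mu .$$

We suppose throughout that $\alpha<\infty$. Write $\Gamma^*$ for the set of minimizers and $\mu_E$ for the state marginal of $\mu$.

*Assumption on the dual program.* A smooth solution of the dual program is a function $V$ with $AV+c\ge\alpha$. We require only the following.

(iv) There is a locally semiconcave function $V$ with $|V(x)|\le C(1+|x|^2)$ such that, for every admissible solution,

$$N_t=V(X_t)+\int_0^t\big(c(X_s,u_s)-\alpha\big)\,ds$$

is a submartingale.

Locally semiconcave means that on each ball of $\mathbb R^d$, $V$ is the sum of a concave function and a quadratic one. Proposition 6.1 gives conditions on the coefficients which imply (iv). An admissible solution is *calibrated* if $N$ is a martingale.

We recall some facts from Cannarsa and Sinestrari (2004). The function $V$ is locally Lipschitz. Its superdifferential $D^+V$ has nonempty, locally bounded values and a closed graph. For each $n$ there is a $C$ such that, when $|x|\le n$ and $p\in D^+V(x)$,

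$$z\mapsto V(x)+p\cdot z+C|z|^2-V(x+z)\quad\text{is convex and nonnegative on }\{|z|\le n\}.\tag{2.2}$$

Fix a Borel selection $p(x)\in D^+V(x)$ and set

$$\psi(x,p)=\operatorname*{argmin}_{u\in U}\{c(x,u)+p\cdot B(x)u\},\qquad \varphi(x)=\psi(x,p(x)).$$

Then $\psi$ is continuous, and $\varphi$ is Borel and locally bounded. The feedback equation is

$$dX_t=b(X_t,\varphi(X_t))\,dt+\sum_j\sigma_j(X_t)\,dW_t^j.\tag{2.3}$$

2.2 THEOREM. *Assume* (i)–(iv). *Then $\Gamma^*$ is nonempty, compact and convex, and the following hold for every $\mu\in\Gamma^*$.*

(a) *$\mu(dx\times du)=\mu_E(dx)\,\delta_{\varphi(x)}(du)$.*

(b) *There is exactly one stationary relaxed solution with marginal $\mu$, in the sense of finite-dimensional distributions. It is realized by $\Lambda_t=\delta_{\varphi(X_t)}$ and a solution $X=\Phi(X_0,W)$ of* (2.3) *which is adapted to the filtration $\{\mathscr F_t\}$ generated by $X_0$ and $W$.*

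(c) *$X$ is a time-homogeneous strong Markov process. That is, there is a Borel kernel $x\mapsto P_x$ such that, for every finite $\{\mathscr F_t\}$-stopping time $\tau$, the conditional law of $X_{\tau+\cdot}$ given $\mathscr F_\tau$ is $P_{X_\tau}$.*

(d) *$X$ is ergodic if and only if $\mu$ is an extreme point of $\Gamma^*$. In particular, there is an optimal ergodic strong Markov process.*

(e) *If $U=\mathbb R^m$, every solution of* (2.3) *whose initial distribution is absolutely continuous with respect to $\mu_E$ equals $\Phi(X_0,W)$.*

Conditions (i)–(iv) are in force in Sections 3–5.

**3. The optimal feedback.** We first describe the directions in which a control value can be moved both ways.

3.1 LEMMA. *There are symmetric nonnegative matrices $\Pi(u)$, Borel in $u\in U$, with norm at most $1$ and ranges $L(u)$, and there are constants $\rho,C>0$, such that:*

(a) *$\operatorname{dist}(u+\Pi(u)w,U)\le C|w|^2$ for all $w\in\mathbb R^m$.*

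(b) *If $u,u'\in U$ and $\Delta=u'-u$ has $|\Delta|\le\rho$, there are $a\in L(u)$ and $a'\in L(u')$, Borel in $(u,u')$, with*

$$|a|+|a'|\le C|\Delta|,\qquad|\Delta-a-a'|\le C|\Delta|^2,\qquad(\eta'-\eta)\cdot(a+a')\ge0$$

*for all $\eta,\eta'$ in the outward normal cones of $U$ at $u,u'$. When $U=\mathbb R^m$, one may take $a=\Delta$ and $a'=0$.*

PROOF. It is enough to treat one factor of $U$, and in (a) to take $|w|\le1$. If $a+a'=\Delta$, the last inequality in (b) is the monotonicity of normal cones.

Let $U$ be a polyhedron. Take $L(u)$ to be the direction space of the smallest face containing $u$. Let $\Pi(u)$ be the orthogonal projection on $L(u)$, multiplied by the smaller of $1$ and the distance from $u$ to the relative boundary of that face. This gives (a). There are finitely many faces, and disjoint faces are at positive distance. So for small $\rho$ the faces of $u$ and $u'$ meet, and $\Delta\in L(u)+L(u')$. To obtain (b), fix for each pair of faces a linear right inverse of $(a,a')\mapsto a+a'$.

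Let $U$ be a $C^2$ body. At interior points put $\Pi(u)=(1\wedge\operatorname{dist}(u,\partial U))I$. At boundary points let $\Pi(u)$ be the projection on the tangent space. Then (a) holds. If one of $u,u'$ is interior, assign all of $\Delta$ to that point. Otherwise let $\eta,\eta'$ be the unit normals and take

$$a=\Delta-(\eta\cdot\Delta)\eta,\qquad a'=0.$$

We have $-C|\Delta|^2\le\eta\cdot\Delta\le0\le\eta'\cdot\Delta$, and $\eta\cdot\eta'\ge0$ for small $\rho$. Hence $\eta\cdot a=0\le\eta'\cdot a$. □

The next lemma collects the standard facts about the linear program. Only its last sentence uses (iv).

3.2 LEMMA. *$\Gamma^*$ is nonempty, compact and convex. Each $\mu\in\Gamma^*$ is carried by the graph of a Borel function $\bar u$ and is the marginal of a stationary relaxed solution. Every such solution has a version in which $\Lambda_t=\delta_{\bar u(X_t)}$, the triple $(X,\bar u(X),W)$ is admissible, and the law of $(X_{t+\cdot},W_{t+\cdot}-W_t)$ does not depend on $t$. This triple is calibrated.*

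PROOF. By (iii), measures of bounded cost are tight and make $|u|$ uniformly integrable. Since $|Af|\le C_f(1+|u|)$, the first assertion follows.

Replacing the conditional law of $u$ given $x$ by the point mass at its mean $\bar u(x)$ preserves $\Gamma$. It lowers the cost strictly unless that law was already a point mass. So $\mu$ is carried by a graph. Theorem A.1 of the Appendix supplies a stationary solution.

Any stationary solution with marginal $\mu$ has $\Lambda_t=\delta_{\bar u(X_t)}$ a.s. for each $t$. Thus $X$ solves the martingale problem for a diffusion operator whose drift and dispersion are square integrable under $\mu_E$. It therefore has a continuous version, with martingale part $\mathcal M$, say. Put

$$dW=\sigma^+(X)\,d\mathcal M+(I-\sigma^+\sigma)(X)\,dW',$$

where $\sigma^+$ is the pseudoinverse of the matrix with columns $\sigma_j$ and $W'$ is an independent Brownian motion. This gives (2.1) and the joint stationarity. Finally, $N$ is a submartingale with constant expectation, hence a martingale. □

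Along a solution of (2.1), let $J$ be the invertible matrix process defined by

$$dJ_t=b_x(X_t,u_t)J_t\,dt+\sum_jD\sigma_j(X_t)J_t\,dW^j_t,\qquad J_0=I,$$

and let

$$\theta_n=\inf\Big\{t:\ t+|X_t|+|J_t|+|J_t^{-1}|+\int_0^t|u_s|^2ds\ge n\Big\}.\tag{3.1}$$

These times are predictable and increase to infinity. Below, $c_x$ and $c_u$ are evaluated at $(X_t,u_t)$ unless other arguments are shown.

3.3 LEMMA. *Let $(X,u,W)$ be calibrated. Let $v$ be progressive and suppose that, for $t<\theta_n$ and $0<\varepsilon\le1$,*

$$|v_t|\le C_0,\qquad\operatorname{dist}(u_t+\varepsilon v_t,U)\le C_0\varepsilon^2.$$

*Put $\xi_t=J_t\int_0^tJ_s^{-1}B(X_s)v_s\,ds$. There is a $C$ such that, for all stopping times $\tau\le\theta_n$ and all $0<\varepsilon\le1$,*

$$E\Big[V(X_\tau+\varepsilon\xi_\tau)-V(X_\tau)+\varepsilon\int_0^\tau(c_x\cdot\xi_t+c_u\cdot v_t)\,dt\Big]\ge-C\varepsilon^2.\tag{3.2}$$

PROOF. Let $u^\varepsilon$ be the projection on $U$ of $u+\varepsilon v\chi_{[0,\theta_n)}$. Let $X^\varepsilon$ solve (2.1) with this control, the same $W$ and the same initial state. It is admissible. Put

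$$\delta=X^\varepsilon-X,\qquad\zeta=\delta-\varepsilon\xi.$$

The event $\{\theta_n=0\}$ contributes nothing. Off it, $X$ and $\xi$ are bounded on $[0,\theta_n]$.

On this interval the drift of $\delta$ is $O((1+|u|)|\delta|+\varepsilon)$ and its diffusion coefficients are $O(|\delta|)$. The drift of $\zeta$ is $O((1+|u|)(|\zeta|+|\delta|^2)+\varepsilon^2)$ and its diffusion coefficients are $O(|\zeta|+|\delta|^2)$. Since $\int_0^{\theta_n}|u|^2dt\le n$, the inequalities of Cauchy–Schwarz, Burkholder and Gronwall give

$$E\sup_{t\le\theta_n}|\delta_t|^4+E\sup_{t\le\theta_n}|\zeta_t|^2\le C\varepsilon^4.$$

By (iv), calibration and optional stopping,

$$E\Big[V(X^\varepsilon_\tau)-V(X_\tau)+\int_0^\tau\big(c(X_t^\varepsilon,u_t^\varepsilon)-c(X_t,u_t)\big)dt\Big]\ge0.$$

The integrand differs from $\varepsilon(c_x\cdot\xi+c_u\cdot v)$ by at most $C(1+|u|)(|\zeta|+\varepsilon^2)+C|\delta|^2$. Since $V$ is locally Lipschitz and has quadratic growth,

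$$|V(X_\tau^\varepsilon)-V(X_\tau+\varepsilon\xi_\tau)|\le C(|\zeta_\tau|+|\zeta_\tau|^2).$$

These estimates prove (3.2). □

The first-order part of (3.2) is the stochastic maximum principle [see Bismut (1978)]. We apply it at predictable times, because we need a conclusion which holds at every time.

3.4 PROPOSITION. *Let $(X,u,W)$ be calibrated. Almost surely, $u_t=\varphi(X_t)$ for almost every $t$, and $\varphi$ is continuous at $X_t$ for every $t>0$.*

PROOF. Let $q$ be any Borel selection of $D^+V$. Let $\tau>0$ be a bounded predictable time and put $\tau_n=\tau\wedge\theta_n$. Define

$$\Xi=\chi_{\{\theta_n>0\}}\Big(J_{\tau_n}^Tq(X_{\tau_n})+\int_0^{\tau_n}J_s^Tc_x\,ds\Big),\qquad Y_t=J_t^{-T}\Big(E[\Xi\mid\mathscr F_t]-\int_0^tJ_s^Tc_x\,ds\Big),$$

using a right continuous version of the martingale. The variable $\Xi$ is bounded.

Suppose $v$ is bounded and $u+v\in U$. Apply (2.2) in (3.2), divide by $\varepsilon$ and let $\varepsilon\to0$. Fubini's theorem gives

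$$E\int_0^{\tau_n}\big(c_u+B(X_t)^TY_t\big)\cdot v_t\,dt\ge0.$$

Take $v=w/(1+|w|)$, where $w_t=\psi(X_t,Y_t)-u_t$. By strict convexity the integrand is negative wherever $w_t\ne0$. Hence $u_t=\psi(X_t,Y_t)$ for almost every $t<\tau_n$.

Now $\tau_n$ is predictable and $\Xi$ is $\mathscr F_{\tau_n-}$-measurable. So $Y_t\to q(X_{\tau_n})$ as $t\uparrow\tau_n$, on $\{\theta_n>0\}$. Letting $n\to\infty$, we obtain

$$\lim_{h\downarrow0}h^{-1}\int_{\tau-h}^\tau u_t\,dt=\psi(X_\tau,q(X_\tau))\quad\text{a.s.}\tag{3.3}$$

Deterministic $\tau$ and Lebesgue's differentiation theorem give the first assertion.

The left side of (3.3) does not depend on $q$. There are countably many Borel selections whose values are dense in every $D^+V(x)$. Hence $X_\tau$ a.s. avoids each of the closed sets

$$\{x:\operatorname{diam}\psi(x,D^+V(x))\ge1/i\},\qquad i\ge1.$$

The first entrance into one of these sets at or after a positive rational time is predictable. So $X$ never visits them at positive times. Outside their union, $\varphi$ is continuous because $D^+V$ is locally bounded and has a closed graph. □

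With Lemma 3.2, this proves Theorem 2.2(a).

**4. The dual solution along a stationary process.** Let $(X,W)$ solve (2.3), and write $u=\varphi(X)$. Define the Gramian

$$G(s,t)=\int_s^tJ_r^{-1}B(X_r)\Pi(u_r)B(X_r)^TJ_r^{-T}\,dr$$

and the random subspace

$$R=\bigcup_{t>0}\operatorname{range}G(0,t).$$

If $y\perp R$, then $\Pi(u_t)B(X_t)^TJ_t^{-T}y=0$ for almost every $t$. Therefore

$$B(X_t)L(u_t)\subset J_tR\quad\text{for almost every }t\ge0.\tag{4.1}$$

For a subspace $S\subset\mathbb R^d$, put

$$\omega_r(x,S)=\sup\{2V(x)-V(x+z)-V(x-z):z\in S,\ |z|\le r\}.$$

4.1 DEFINITION. A solution $(X,W)$ of (2.3) is *regular* if:

(a) Almost surely, $\varphi$ is continuous at $X_t$ for every $t\ge0$.

(b) For every $T$,

$$\lim_{K\to\infty}\limsup_{r\downarrow0}P\Big\{\sup_{0\le t\le T}\omega_r(X_t,J_tR)>Kr^2\Big\}=0.$$

4.2 REMARK. Regularity depends only on the law of $(X,W)$. It is preserved when that law is multiplied by a density depending on $X_0$. It also passes to $(X_{\tau+\cdot},W_{\tau+\cdot}-W_\tau)$ for any bounded stopping time $\tau$. Indeed, the shifted Jacobian is $J_{\tau+t}J_\tau^{-1}$, and the shifted subspace lies in $J_\tau R$.

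4.3 THEOREM. *Every stationary solution $(X,W)$ as in Lemma* 3.2 *is regular.*

PROOF. Extend $X$ and the increments of $W$ to all $t\in\mathbb R$ by stationarity, with the filtration generated by their past. Started at any time $s$, the process is calibrated. Proposition 3.4 therefore gives Definition 4.1(a), including at $t=0$. Define $J_t$ for negative $t$ so that $J_tJ_s^{-1}$ is always the Jacobian from time $s$ to time $t$.

*Step 1: Future directions are past directions.* Put

$$R_t^-=\bigcup_{s<t}\operatorname{range}G(s,t).$$

The range of a sum of nonnegative matrices is the sum of their ranges, so $R_t^-$ increases with $t$. Moving the time origin to $t$ replaces $G$ by $J_tGJ_t^T$, which has the same rank. Hence the law of $\dim R^-_t$ does not depend on $t$.

Two bounded ordered random variables with the same law are equal. So $R_t^-=R_0^-$ for all $t\ge0$, almost surely, and consequently

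$$R\subset R_0^-.\tag{4.2}$$

*Step 2: A maximal inequality.* Fix $s<0$, and let $\theta_n$ be the times (3.1) for the process started at $s$. For the coordinate vectors $e_1,\dots,e_d$, put

$$v_t^i=\chi_{[s,0)}(t)\,\Pi(u_t)B(X_t)^T(J_sJ_t^{-1})^Te_i.$$

These processes are progressive. By Lemma 3.1(a), both $v^i$ and $-v^i$ satisfy the hypotheses of Lemma 3.3. The corresponding processes $\xi$ are $\pm M_te_i$, where

$$M_t=J_t\,G(s,t\wedge0)\,J_s^T.$$

Set

$$D_\varepsilon(t)=\sum_{i=1}^d\big[2V(X_t)-V(X_t+\varepsilon M_te_i)-V(X_t-\varepsilon M_te_i)\big].$$

Add the $2d$ inequalities (3.2). The first-order terms cancel, and we get

$$E[D_\varepsilon(\tau)]\le C\varepsilon^2\quad\text{for every stopping time }\tau\in[s,\theta_n].$$

The process $D_\varepsilon$ is continuous and adapted. By (2.2), it is at least $-C\varepsilon^2$ on $[s,\theta_n]$. Stopping when it first reaches $K\varepsilon^2$ gives

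$$P\Big\{\sup_{s\le t\le\theta_n}D_\varepsilon(t)\ge K\varepsilon^2\Big\}\le C/K.\tag{4.3}$$

Here $C$ does not depend on $\varepsilon$ or $K$.

*Step 3: From $2d$ points to a ball.* Let $0\le t\le\theta_n$, and consider the convex nonnegative function (2.2) at $x=X_t$. The sum of its values at the points $\pm\varepsilon M_te_i$ is at most $D_\varepsilon(t)+C\varepsilon^2$. The function obeys the same bound on the convex hull of these points. Thus, for $z$ in that hull,

$$2V(X_t)-V(X_t+z)-V(X_t-z)\le2D_\varepsilon(t)+C\varepsilon^2.\tag{4.4}$$

The event $\{\operatorname{range}G(s,0)=R_0^-\}$ has probability tending to $1$ as $s\to-\infty$. On this event, $M_t=J_tM_0$ maps $\mathbb R^d$ onto $J_tR_0^-$ for $t\ge0$. Since $J^{-1}$ is bounded on $[0,T]$, there is a finite random $\Theta$ such that, for all $0\le t\le T$, the hull contains the ball of radius $\varepsilon/\Theta$ in $J_tR_0^-$.

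If also $\Theta\le n$ and $\theta_n>T$, then (4.2) and (4.4) give

$$\omega_{\varepsilon/n}(X_t,J_tR)\le2D_\varepsilon(t)+C\varepsilon^2,\qquad0\le t\le T.$$

By choosing first $s$ and then $n$, we make these events hold together with probability arbitrarily close to $1$. Definition 4.1(b) now follows from (4.3). □

**5. Uniqueness and the Markov property.** Theorem 4.3 says nothing about $V$ in directions outside $J_tR$. The next lemma shows that errors of order $r^2$ in those directions do no harm.

5.1 LEMMA. *Let $x,x'$ lie in a fixed bounded set, let $S,S'$ be subspaces, and let $0<r\le1\le K$. Suppose that*

$$\omega_{3r}(x,S)\le Kr^2,\qquad\omega_{3r}(x',S')\le Kr^2,$$

*and that $x'=x+z+z'+e$, where $z\in S$, $z'\in S'$, $|z|,|z'|\le r$ and $|e|\le r^2$. Then, for $p\in D^+V(x)$ and $p'\in D^+V(x')$,*

$$|(p'-p)\cdot w|\le CKr|w|\qquad\text{for all }w\in S\cup S'.$$

PROOF. By (2.2) and the definition of $\omega$,

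$$|V(x+h)-V(x)-p\cdot h|\le CKr^2\qquad(h\in S,\ |h|\le3r),$$

and likewise at $x'$. Put $y=x+z=x'-z'-e$. Since $V$ is locally Lipschitz, for $h\in S$ and $h'\in S'$ of norm at most $2r$ we have

$$V(y+h)=V(y)+p\cdot h+O(Kr^2),\qquad V(y+h')=V(y)+p'\cdot h'+O(Kr^2).$$

Let $w\in S$ with $|w|=r$. The point $x'+w$ is within $r^2$ of the midpoint of $y+2w$ and $y+2z'$. Semiconcavity gives

$$\begin{aligned}V(x'+w)&\ge\tfrac12V(y+2w)+\tfrac12V(y+2z')-Cr^2\\&\ge V(y)+p\cdot w+p'\cdot z'-CKr^2\\&\ge V(x')+p\cdot w-CKr^2.\end{aligned}$$

On the other hand, $V(x'+w)\le V(x')+p'\cdot w+Cr^2$. Hence $(p-p')\cdot w\le CKr^2$. The same holds for $-w$, and the case $w\in S'$ is symmetric. □

5.2 THEOREM. *Let $X$ and $X'$ solve* (2.3) *on one filtered space, with the same $W$ and with $X_0=X_0'$. Suppose that $X$ is regular, and that either $X'$ is regular or $U=\mathbb R^m$. Then $X=X'$ almost surely.*

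PROOF. Primes denote quantities attached to $X'$. Put

$$\delta=X'-X,\qquad\Delta=u'-u,\qquad\beta=\inf\{t:\delta_t\ne0\}.$$

Let $\rho$ be as in Lemma 3.1; it will be decreased once below. Fix $n$ and set

$$\theta=\inf\{t:\ t+|X_t|+|X_t'|\ge n\text{ or }|\Delta_t|>\rho\}.$$

On $\{\beta<\infty\}$ we have $\Delta=0$ up to time $\beta$. Also $\Delta_t\to0$ as $t\downarrow\beta$, because $\varphi$ is continuous at $X_\beta$. So $\theta>\beta$ for large $n$, and it suffices to prove that $P\{\beta<\theta\}=0$. Constants may depend on $n$, but not on $r$, $K$ or $h$ below.

*Step 1: Decomposition of the difference.* For $t<\theta$, let $a_t,a_t'$ be given by Lemma 3.1(b). Define

$$z_t=J_t\int_0^tJ_s^{-1}B(X_s)a_s\,ds,\qquad z'_t=J'_t\int_0^t(J'_s)^{-1}B(X'_s)a'_s\,ds,\qquad e=\delta-z-z'.$$

These processes are adapted and vanish up to time $\beta$. Put $S_t=J_tR$ and $S_t'=J_t'R'$. If $U=\mathbb R^m$, take instead $a'=0$ and $S'_t=\{0\}$. By (4.1), $z_t\in S_t$ and $z_t'\in S_t'$. Moreover, $B(X_t)a_t\in S_t$ and $B(X_t')a_t'\in S_t'$ for almost every $t$.

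The process $z$ satisfies

$$dz=\big(b_x(X,u)z+B(X)a\big)dt+\sum_jD\sigma_j(X)z\,dW^j,$$

and $z'$ satisfies the primed equation. Subtract both from the equation for $\delta$. By (ii) and Lemma 3.1(b),

$$de=\big(b_x(X,u)e+f_0\big)dt+\sum_j\big(D\sigma_j(X)e+f_j\big)dW^j,\tag{5.1}$$

where

$$|f_0|\le C(|\delta|^2+|z'|^2+|\Delta|^2),\qquad|f_j|\le C(|\delta|^2+|z'|^2)\quad(j\ge1).$$

For $0<r\le1$, let

$$Z=(z/r,\ z'/r,\ e/r^2).$$

Let $\tau_r$ be the first time in $[0,\theta]$ at which $|Z|=1$, with $\tau_r=\infty$ if there is none. Before $\tau_r\wedge\theta$ we have $|\delta|\le3r$, and the diffusion coefficients of $Z$ are bounded by $C$.

*Step 2: The controls differ by $O(r)$.* For $K\ge1$, let $\Omega_r$ be the event that

$$\omega_{3r}(X_t,S_t)\le Kr^2\quad\text{and}\quad\omega_{3r}(X_t',S_t')\le Kr^2\qquad\text{for all }t\le n.$$

Work on $\Omega_r$, at almost every $t<\tau_r\wedge\theta$. Write $p=p(X_t)$ and $p'=p(X_t')$. By the definition of $\varphi$, the vector $-(c_u(X,u)+B(X)^Tp)$ is in the outward normal cone of $U$ at $u$, and similarly with primes. Lemmas 3.1(b) and 5.1 give

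$$\begin{aligned}\big(c_u(X',u')-c_u(X,u)\big)\cdot(a+a')&\le-\big(B(X')^Tp'-B(X)^Tp\big)\cdot(a+a')\\&\le|(p'-p)\cdot B(X)a|+|(p'-p)\cdot B(X')a'|+C|\delta||\Delta|\\&\le CKr|\Delta|.\end{aligned}$$

By (iii), the left side is at least $\kappa|\Delta|^2-C|\delta||\Delta|-C_1|\Delta|^3$, where $C_1$ does not depend on $n$. Choose $\rho$ so that $C_1\rho\le\kappa/2$. Then

$$|\Delta|\le CKr.$$

It follows from (5.1) and the equations for $z,z'$ that, on $\Omega_r$, the drift of $Z$ is bounded by $CK^2$ before $\tau_r\wedge\theta$.

*Step 3: Separation takes time.* Choose $h>0$ with $CK^2h\le1/2$. The martingale part of $Z$ vanishes before $\beta$. Stopped at $\tau_r\wedge\theta\wedge(\beta+h)$, it has second moment at most $Ch$. On $\Omega_r\cap\{\tau_r\le\theta\wedge(\beta+h)\}$, its norm is at least $1/2$. Thus

$$P\{\tau_r\le\theta\wedge(\beta+h)\}\le P(\Omega_r^c)+4Ch.\tag{5.2}$$

The event $\Omega_r$ need not be adapted, since it was used only for a pathwise bound on the drift.

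On $\{\beta<\theta\}$, the process $\delta$ is not identically zero on $[\beta,\theta\wedge(\beta+h)]$. So the event in (5.2) occurs for all small $r$. Fatou's lemma yields

$$P\{\beta<\theta\}\le\limsup_{r\downarrow0}P(\Omega_r^c)+4Ch.$$

Let $h\to0$ and then $K\to\infty$. Regularity gives $P\{\beta<\theta\}=0$. □

5.3 COROLLARY. *Regular solutions with the same initial distribution have the same law. Each regular solution is a function of $(X_0,W)$, adapted to the filtration they generate.*

PROOF. Use the coupling of Yamada and Watanabe (Theorem A.2). It preserves the joint law of each solution with its Brownian motion, and hence preserves regularity. Theorem 5.2 then applies. □

PROOF OF THEOREM 2.2. The assertions about $\Gamma^*$ and part (a) were proved in Section 3. Part (b) follows from Lemma 3.2, Theorem 4.3 and Corollary 5.3.

For (e), let $X'$ be the given solution. By Remark 4.2, $\Phi(X_0',W)$ is a regular solution on the same space. Theorem 5.2 shows that it equals $X'$.

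We turn to (c). Enlarge $\{\mathscr F_t\}$ at time $0$ by an independent uniform variable, and call the result $\{\mathscr G_t\}$. For a bounded $\{\mathscr G_t\}$-stopping time $\tau$, Remark 4.2 and Corollary 5.3 show that $X_{\tau+\cdot}$ is a function of $X_\tau$ and $W_{\tau+\cdot}-W_\tau$. The latter is independent of $\mathscr G_\tau$. So the conditional law of $X_{\tau+\cdot}$ given $\mathscr G_\tau$ is a function of $X_\tau$.

It remains to choose one function for all $\tau$. We adapt the minimax argument which Le Cam used to separate convex sets of measures [see Kraft (1955)]. Let $h$ be a continuous $[0,1]$-valued function on path space. Let $H$ be the optional projection of $t\mapsto h(X_{t+\cdot})$. It is the same for both filtrations, and it is continuous because all martingales of these filtrations are continuous.

By Theorem A.3, the laws of $(X_\tau,H_\tau)$, for $\{\mathscr G_t\}$-stopping times $\tau\le n$, form a compact convex set $\mathscr K_n$. We have just seen that each of these laws is carried by a graph. Let $g$ range over continuous functions from $E$ to $[0,1]$. Theorem A.4 gives

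$$\inf_g\max_{\pi\in\mathscr K_n}\int|y-g(x)|\,\pi(dx\times dy)=\max_{\pi\in\mathscr K_n}\inf_g\int|y-g(x)|\,\pi(dx\times dy)=0.$$

Choose $g_n$ with $E|H_\tau-g_n(X_\tau)|\le2^{-n}$ for every $\tau\le n$, and put $g^h=\limsup_ng_n$. Then $H_\tau=g^h(X_\tau)$ a.s. for every bounded stopping time, and hence for every finite one.

Now take a sequence $h_i$ which separates probability measures on path space. The map $Q\mapsto(\int h_i\,dQ)_i$ is continuous and injective, so it has a Borel image and a Borel inverse. Define $P_x$ to be the measure corresponding to $(g^{h_i}(x))_i$ when there is one, and a fixed measure otherwise. This proves (c).

For (d), recall that an invariant event of a stationary Markov process has the form $\{X_0\in S\}$, up to a null set. If its probability lies strictly between $0$ and $1$, conditioning on it and on its complement gives two stationary solutions with different marginals. Both marginals cost at least $\alpha$, hence exactly $\alpha$. So $\mu$ is not extreme.

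Conversely, suppose $\mu$ is a nontrivial mixture of distinct elements of $\Gamma^*$. By (b), the law of $X$ is the same mixture of their stationary laws, which are distinct by (a). So $X$ is not ergodic. Extreme points exist by the Krein–Milman theorem. □

**6. Stabilizable systems and initial conditions.** We now derive (iv) from a condition on the coefficients. With $F=0$, the condition is a fourth-moment form of the asymptotic flatness used by Basak, Borkar and Ghosh (1997). The proof is by the familiar method of vanishing discount.

6.1 PROPOSITION. *Assume* (i)–(iii). *Suppose there are an inner product $\langle\cdot,\cdot\rangle$ on $\mathbb R^d$ with norm $\|\cdot\|$, an $m\times d$ matrix $F$ and $\gamma>0$ such that*

$$2\langle z,(b_x(x,u)-B(x)F)z\rangle+3\sum_j\|D\sigma_j(x)z\|^2\le-\gamma\|z\|^2\tag{6.1}$$

*for all $x\in E$, $u\in U$ and $z\in\mathbb R^d$. Suppose also that either $U$ is bounded and $F=0$, or $U=\mathbb R^m$ and $B$ is constant. Then* (iv) *holds with $V\ge0$, and so Theorem* 2.2 *applies.*

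PROOF. Given an admissible solution and $h\in\mathbb R^d$, define $\delta^h$ by requiring that $\delta^h_0=h$ and that $(X+\delta^h,u-F\delta^h,W)$ solve (2.1). We say that this solution *tracks* $X$. In both cases, $b_x$ is bounded and Lipschitz in $x$, uniformly in $u$.

Itô's formula and (6.1), averaged along the segment from $X$ to $X+\delta^h$, give

$$E\|\delta_t^h\|^4\le e^{-2\gamma t}\|h\|^4.\tag{6.2}$$

The process $\zeta=\delta^h+\delta^{-h}$ starts at $0$ and solves the linearized equation with errors $O(|\delta^h|^2+|\delta^{-h}|^2)$. Hence

$$\frac d{dt}E\|\zeta_t\|^2\le-\frac\gamma2E\|\zeta_t\|^2+Ce^{-2\gamma t}|h|^4,\qquad\text{so}\qquad E|\zeta_t|^2\le Ce^{-\gamma t/2}|h|^4.\tag{6.3}$$

Write $c_t^h$ for the running cost of the tracking solution, and $c_t=c_t^0$. Since $|Dc|\le C\sqrt c$ on $E\times U$,

$$\begin{aligned}|c_t^h-c_t|&\le C\big(\sqrt{c_t}\,|\delta^h_t|+|\delta_t^h|^2\big),\\c_t^h+c_t^{-h}-2c_t&\le C\big(\sqrt{c_t}\,|\zeta_t|+|\delta_t^h|^2+|\delta_t^{-h}|^2\big).\end{aligned}\tag{6.4}$$

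For $0<\lambda\le1$, let $V_\lambda(x)$ be the infimum of $E\int_0^\infty e^{-\lambda t}c_t\,dt$ over admissible solutions from $x$. Put

$$m_\lambda=\inf_xV_\lambda(x),\qquad w_\lambda=V_\lambda-m_\lambda.$$

Conditioning a stationary solution from Lemma 3.2 on $X_0$ shows that $\lambda m_\lambda\le\alpha$. Tracking shows that $V_\lambda$ is finite everywhere.

Consider a solution from $x$ which is within $\varepsilon\le1$ of the infimum. Its discounted cost after time $t$ is at least $e^{-\lambda t}m_\lambda$. Therefore

$$E\int_0^te^{-\lambda s}c_s\,ds\le w_\lambda(x)+1+\alpha t.\tag{6.5}$$

Integration by parts gives $\int_0^\infty e^{-\gamma t/4}e^{-\lambda t}E[c_t]\,dt\le C(1+w_\lambda(x))$. Combine this with (6.2)–(6.4) and the Cauchy–Schwarz inequality, and let $\varepsilon\to0$. Uniformly in $\lambda$,

$$\begin{aligned}w_\lambda(x+h)-w_\lambda(x)&\le C(1+w_\lambda(x))^{1/2}|h|+C|h|^2,\\w_\lambda(x+h)+w_\lambda(x-h)-2w_\lambda(x)&\le C(1+w_\lambda(x))^{1/2}|h|^2.\end{aligned}\tag{6.6}$$

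In particular, $w_\lambda$ is continuous.

Next start such a solution at a point where $w_\lambda\le1$. By (6.5) and (iii), $E|X_s|^2\le C$ for some $s\le1$. The discounted cost after time $s$ is at least $e^{-\lambda s}EV_\lambda(X_s)$, so $Ew_\lambda(X_s)\le C$ as well. Thus $w_\lambda\le C$ at some point of a fixed bounded set.

By (6.6), $0\le w_\lambda(x)\le C(1+|x|^2)$, and the $w_\lambda$ are locally Lipschitz and locally semiconcave, uniformly in $\lambda$. Along a sequence $\lambda\to0$, we have $w_\lambda\to V$ locally uniformly and $\lambda m_\lambda\to\alpha'\le\alpha$.

Let $\nu_\lambda$ be the normalized discounted occupation measure of a solution whose discounted cost is at most $m_\lambda+1$. Then

$$\int c\,d\nu_\lambda\le\lambda m_\lambda+\lambda,\qquad\Big|\int Af\,d\nu_\lambda\Big|\le2\lambda\sup|f|.$$

A weak limit point lies in $\Gamma$ and costs at most $\alpha'$. So $\alpha'=\alpha$.

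Finally, every admissible solution satisfies the dynamic programming inequality

$$w_\lambda(X_s)\le E\Big[\int_s^te^{-\lambda(r-s)}(c_r-\lambda m_\lambda)\,dr+e^{-\lambda(t-s)}w_\lambda(X_t)\Bigm|\mathscr F_s\Big].$$

To see this, continue after time $t$ by tracking a nearly optimal solution started at a nearby point of a countable dense set. Letting $\lambda\to0$ and using dominated convergence proves (iv). □

EXAMPLE. Let $U=\mathbb R^m$ and let $B$ be constant. Condition (6.1) holds in each of the following cases.

1. $B$ has rank $d$, with arbitrary $b_0$ and $\sigma_j$ satisfying (ii). Take $BF$ to be a large multiple of $I$.

2. $E=\mathbb R^d$, $b_0(x)=A_0x$, the $\sigma_j$ are constant, and $(A_0,B)$ is stabilizable. Take the inner product given by Lyapunov's equation.

3. The system is of Langevin type,
$$dQ=Y\,dt,\qquad dY=(f(Q,Y)+u)\,dt+s(Q,Y)\,dW,$$
with arbitrary $f$ and $s$ satisfying (ii). For $z=(z_1,z_2)$, put $w=z_1+z_2$, $\|z\|^2=|z_1|^2+\varepsilon|w|^2$ and $Fz=Kw$. The left side of (6.1) is at most
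$$-|z_1|^2+|w|^2+C\varepsilon(|z_1|^2+|w|^2)-2\varepsilon K|w|^2.$$
Choose $\varepsilon$ small and then $K$ large.

Stockbridge (1990b, Section 5) reaches the value $\alpha$ from initial distributions having a bounded density with respect to $\mu_E$. For the present systems it is reached from every point, with no randomization.

6.2 COROLLARY. *Under the hypotheses of Proposition* 6.1, *for every $x\in E$ there is an admissible control adapted to $W$ alone whose long-run average cost from $X_0=x$ is $\alpha$. No admissible control does better.*

PROOF. Limit points of the expected occupation measures of a solution of finite average cost lie in $\Gamma$. So that cost is at least $\alpha$.

Fix $\mu\in\Gamma^*$. For $\mu_E$-almost every $x_0$, the solution $\Phi(x_0,W)$ is admissible and calibrated. Since $V\ge0$, it satisfies $E\int_0^Tc_t\,dt\le V(x_0)+\alpha T$. Fix one such $x_0$ and track this solution from $x$. By (6.2) and (6.4), the total expected additional cost is finite. □

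6.3 REMARK. Suppose finitely many constraints $\int c_i\,d\mu\le k_i$ are added, where each $c_i$ is nonnegative, is convex in $u$ and has Lipschitz gradient. If some measure in $\Gamma$ of finite cost satisfies them strictly, every constrained optimum minimizes a Lagrangian cost $c+\sum\lambda_ic_i$ with $\lambda_i\ge0$. This cost satisfies (iii). Under the hypotheses of Proposition 6.1, Theorem 2.2(a)–(c) therefore holds for constrained optima too, with the feedback belonging to the Lagrangian cost.

We close with three examples, all without noise.

EXAMPLE. *The Lipschitz condition on $Dc$ cannot be replaced by a Hölder condition, even under* (6.1). Let $E=\mathbb T$, $U=\mathbb R$ and $\dot X=u$. Fix $1/2<a<1$, and put $g(x)=|\sin\pi x|^a$, $P=\int g\,dx$ and

$$c=1+\tfrac12(u-P)^2+\tfrac12g^2=1+\tfrac12P^2+\tfrac12(u-g)^2+(g-P)u.$$

Then $Dc$ is Hölder continuous in $x$ with exponent $2a-1$. The last term integrates to zero against every measure in $\Gamma$ of finite cost. So every stationary solution of $\dot X=g(X)$ is optimal. Such a solution may rest at $0$ between circuits, and its marginal depends only on the mean resting time. Uniqueness fails, and a fixed positive resting time gives an optimal process which is not Markov.

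EXAMPLE. *Condition* (iv) *cannot be dropped.* Let $E=\mathbb T\times\mathbb R^2$, $U=\mathbb R^2$,

$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=\tanh\big((x_2^2-\sin^4\pi x_1)^2\big),$$

and $c=1+(u_1-6)^2+u_2^2+x_2^2+x_3^2$. Conditions (i)–(iii) hold. Stationarity of $x_3$ forces $x_2=\pm\sin^2\pi x_1$. Taking $u_1=1$ and $x_3=0$ costs at most $27+\pi^2<37$, whereas $\int u_1\,d\mu\le0$ implies a cost of at least $37$. So an optimal stationary solution winds around the circle with positive probability. We may give $x_2$ one random sign for all time, or independent signs on the intervals where $x_1\ne0$. These are different stationary solutions with the same optimal marginal.

EXAMPLE. *Theorem* 2.2(e) *can fail when $U\ne\mathbb R^m$.* Let $E=\mathbb R$, $U=[0,\infty)$, $\dot X=-X+u$ and $c=1+x^2+u+u^2/2$. Then $\alpha=1$, and the optimal stationary solution is $X\equiv0$. The concave function $V(x)=-x^+-\frac23(x^+)^{3/2}$ satisfies (iv) and gives $\varphi(x)=\sqrt{x^+}$. The equation $\dot X=-X+\sqrt{X^+}$ has other, nonstationary solutions starting from $0$.

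## APPENDIX

The following known results are stated in the forms in which they were used.

A.1 THEOREM [Kurtz and Stockbridge (1998), Theorem 2.2]. *For the operator $A$ of Section* 2, *every $\mu\in\Gamma$ with $\int|u|\,d\mu<\infty$ is the marginal of a stationary relaxed solution.*

A.2 THEOREM [Yamada and Watanabe (1971); Karatzas and Shreve (1991), Section 5.3.D]. *Two weak solutions of a stochastic differential equation with the same initial distribution can be realized as $(X,W)$ and $(X',W)$ on one filtered space, with $X_0=X_0'$, and with $X,X'$ conditionally independent given $(X_0,W)$. If $X=X'$ when this is done for two copies of one solution, that solution is a Borel function of $(X_0,W)$, adapted to the augmented filtration they generate.*

A.3 THEOREM [Baxter and Chacon (1977)]. *Let $Y$ be a continuous process with values in a Polish space. As $\tau$ ranges over the randomized stopping times bounded by a constant, the laws of $Y_\tau$ form a convex, weakly compact set.*

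A.4 THEOREM [Fan (1953)]. *Let $\mathscr K$ be compact and convex, and let $\mathscr C$ be convex. If $f(\pi,g)$ is continuous and affine in $\pi\in\mathscr K$ and convex in $g\in\mathscr C$, then $\inf_g\max_\pi f=\max_\pi\inf_gf$.*
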